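\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\rapid}{\mathcal{O}(\Lambda^{-\infty})}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{eg}{Example}

\title{Spectrally Truncated Distances and the Cut Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting Connes' Distance Formula to functions of frequency at most $\Lambda$ gives a truncated distance on a closed Riemannian manifold, which can be estimated from a graph Laplacian. We determine the bias of this truncation. Uniformly over pairs of points, it is governed by the failure of a shortest path to remain shortest when slightly extended. The bias decays faster than every power of $\Lambda$ exactly off the cut locus, and has order $1/\Lambda$ exactly when shortest paths are not unique. At the remaining pairs of an analytic manifold it is asymptotic to a constant times $(\log\Lambda/\Lambda)^\beta$, and we identify both the constant and the exponent $\beta\in(1,2]$. Consequences include a sharp worst-case constant that is independent of dimension and curvature, and error rates for a convex spectral estimator of untruncated distances.
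\end{abstract}

\section{Introduction}
When data lie on an unknown manifold $M$, the intrinsic distances between sample points are a basic target of inference. The usual estimators reconstruct $M$ from ambient coordinates and measure paths in the reconstruction \citep{ariascastro,aamari}. A different approach, due to \citet{asta}, needs only the leading eigenpairs of a graph Laplacian. It starts from \emph{Connes' Distance Formula} \citep{connes}
\[
 \dist(x,y)=\sup\{f(y)-f(x):\|\nabla f\|_\infty\leq1\}.
\]
Only the low end of the spectrum can be estimated, so $f$ is restricted to frequencies at most $\Lambda$. The supremum then defines a \emph{truncated distance} $\dist_\Lambda$, and the estimator inherits the bias
\[
 D_\Lambda(x,y)=\dist(x,y)-\dist_\Lambda(x,y)\geq0.
\]

\citet{asta} shows that $D_\Lambda(x,y)\to0$. She identifies the rate as the missing ingredient in a risk bound, and remarks that it should depend on dimension, curvature, volume, conjugate points and the pair $x,y$. This paper determines that dependence. For every closed smooth manifold there are three cases [Corollary \ref{cor:three}].
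\begin{center}
\begin{tabular}{ll}
\hline
minimizing geodesics from $x$ to $y$ & bias $D_\Lambda(x,y)$\\
\hline
one, with non-conjugate endpoints & $\bigO(\Lambda^{-N})$ for every $N$\\
one, with conjugate endpoints & at least $c(\log\Lambda/\Lambda)^2$, and $o(1/\Lambda)$\\
more than one & of exact order $1/\Lambda$\\
\hline
\end{tabular}
\end{center}
In particular, the speed at which the numbers $\dist_\Lambda(x,y)$ converge decides whether $y$ is a cut point of $x$.

All three cases come from one two-sided inequality [Theorem \ref{thm:main}]. It compares $D_\Lambda$ with a purely metric quantity $\Theta_\rho$, the amount by which $\dist(x,y)$ fails to grow by $2\rho$ when each endpoint may move by $\rho$. The inequality has several further uses. Firstly, it is precise enough to give leading constants: if $\Theta_\rho(x,y)\sim a\rho^\beta$ with $\beta>1$, then
\begin{equation}\label{eqn:exact}
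 D_\Lambda(x,y)\sim a\left(\frac{2(\beta-1)}{\pi}\,\frac{\log\Lambda}{\Lambda}\right)^{\beta}.
\end{equation}
On an analytic manifold this covers every pair in the middle row of the table [Corollary \ref{cor:exact}]. Secondly, it is uniform in $x,y$, and so shows that the mean bias over pairs is $\bigO(\Lambda^{-2})$, although the worst bias has order $1/\Lambda$ [Theorem \ref{thm:global}]. Thirdly, it yields rates for a convex variant of Asta's estimator [Corollary \ref{cor:stochastic}].

The logarithm in \eqref{eqn:exact} has the following source. A nearly optimal $f$ has slope very close to $1$ along the geodesic. Being band-limited, it must keep that slope for logarithmically many wavelengths beyond each endpoint, where the geodesic has stopped minimizing. The factor $2/\pi$ is the exact constant in this propagation of smallness. The main work is to build a $1$-Lipschitz, band-limited function on $M$ that attains it.

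We do not determine the leading constant at a general pair with several minimizing geodesics. We find it when two of the geodesics form a closed geodesic, and show that this is the worst case.

\section{Conventions}
Throughout, $M$ is a closed, connected, smooth Riemannian manifold of dimension $d$, and $\ell_0$ is a quarter of its injectivity radius. Positive constants $c,C$ may depend on $M$ and on parameters that have been fixed, but never on $\Lambda$. We write $\rapid$ for a quantity that is $\bigO(\Lambda^{-N})$ for every $N$, and $s_+=\max(s,0)$. To work in \emph{wavelength units} is to multiply distances, coordinates and function values by $\Lambda$. This leaves norms of gradients unchanged.

A function of polynomial growth on $\R^d$ has \emph{type $\tau$} if its Fourier transform is supported in $\{|\xi|\leq\tau\}$. By the Paley--Wiener--Schwartz theorem, this means that it has an entire extension bounded by a polynomial in $|z|$ times $e^{\tau|\Im z|}$. For a bounded function $H$ the polynomial can be replaced by $\|H\|_\infty$, and Bernstein's inequality $\|\nabla H\|_\infty\leq\tau\|H\|_\infty$ holds. Note that $|\Im\sqrt{z\cdot z}|\leq|\Im z|$ on $\mathbb{C}^d$. Hence, if $A$ has type $\tau$ on $\R$ and $t$ is affine on $\R^d$, then
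\begin{equation}\label{eqn:type}
 A\Big(\frac{t(z)+|z|}2\Big)+A\Big(\frac{t(z)-|z|}2\Big)\quad\text{has type}\quad\frac{1+|\nabla t|}{2}\,\tau,
\end{equation}
the expression being even in $|z|$. Likewise $A(|z|)$ has type $\tau$ if $A$ is even.

\section{Background}
Spectral truncations of distance are studied in non-commutative geometry \citep{dandrea,cvs,leimbach}. There one compresses operators instead of restricting test functions, and the main question is Gromov--Hausdorff convergence, a statement about the worst pair of states. In that setting \citet{glaser} note an effect of the cut locus in computations on the sphere. A uniform error of order $1/\Lambda$ is what Jackson-type smoothing leads one to expect. Our subject is the error at a given pair, for which we know of no earlier rates. The closest analogue is the small-time behavior of the heat kernel at the cut locus \citep{molchanov,bbn}, from which we borrow the use of the excess function near midpoints.

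\subsection{Geometry}
We refer to \citet{sakai} for standard facts. Call a pair $(x,y)$ \emph{multiple} if it is joined by more than one minimizing geodesic. Otherwise call it \emph{conjugate} or \emph{regular}, according to whether or not $x,y$ are conjugate along the minimizing geodesic. Multiple and conjugate pairs together are the \emph{cut pairs}. They form a closed subset of $M\times M$, and $\dist$ is smooth away from this set and the diagonal. An interior point of a minimizing geodesic does not form a cut pair with either endpoint.

\begin{defn}
For $\rho\geq0$, the \emph{extension defect} of $x,y\in M$ is
\[
 \Theta_\rho(x,y)=\dist(x,y)+2\rho-\max\{\dist(x',y'):\dist(x,x')\leq\rho,\ \dist(y,y')\leq\rho\}.
\]
\end{defn}

By the triangle inequality, $\Theta_\rho$ is non-negative and non-decreasing in $\rho$. It vanishes if a minimizing geodesic from $x$ to $y$ still minimizes after being extended by $\rho$ at both ends.

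\begin{eg}
On the unit circle, $\Theta_\rho(x,y)=(\dist(x,y)+2\rho-\pi)_+$.
\end{eg}

Fix $x\neq y$ and let $\ell=\dist(x,y)$. Define the \emph{excess} and the set of approximate midpoints by
\[
 \ex(z)=\dist(x,z)+\dist(z,y)-\ell,\qquad \Sigma=\{z:\dist(x,z)=\ell/2,\ \ex(z)\leq\sigma\}.
\]
Here $\sigma>0$ is so small that no point of $\Sigma$ forms a cut pair with $x$ or $y$. For $z\in\Sigma$, let $V(z)=(v(z),w(z))\in T_xM\oplus T_yM$ consist of the unit vectors at $x$ and $y$ that point to $z$. Near the midpoint $z_0$ of a minimizing geodesic, $\Sigma$ is a smooth hypersurface and $V$ is an immersion. The Hessian of $\ex|_\Sigma$ at $z_0$ is the index form on broken Jacobi fields. It is therefore degenerate exactly when $x,y$ are conjugate along that geodesic.

We say that a conjugate pair has \emph{order} $m\geq2$ and \emph{coefficient} $\mu>0$ if $\Sigma$ has coordinates $(s,u)\in\R\times\R^{d-2}$ centered at $z_0$ in which
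\[
 \ex=\mu s^{2m}+|u|^2,\qquad |\partial_sV(z_0)|=1.
\]
The second condition only fixes the scale of $s$. Order $2$ is the ordinary cusp of a caustic.

\subsection{Laplace--Beltrami Operator}
Let $e_0,e_1,\ldots$ be a real orthonormal eigenbasis of $-\Delta$, with eigenvalues $0=\lambda_0<\lambda_1\leq\cdots$. Let $E_\Lambda$ be the span of those $e_i$ with $\lambda_i\leq\Lambda^2$.

\begin{defn}
For $x,y\in M$, let
\[
 \dist_\Lambda(x,y)=\max\{f(y)-f(x):f\in E_\Lambda,\ \|\nabla f\|_\infty\leq1\},\qquad D_\Lambda=\dist-\dist_\Lambda.
\]
\end{defn}

\citet{asta} indexes this distance by the number $q$ of non-constant eigenfunctions. Our rates translate by Weyl's Law, $\Lambda\sim2\pi(q/(\omega_d\,\mathrm{vol}\,M))^{1/d}$, where $\omega_d$ is the volume of the unit ball. The Appendix shows that in a small chart, $E_\Lambda$ is interchangeable with the functions of type about $\Lambda$ [Lemma \ref{lem:harmonics}].

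\section{Truncation Bias and Distance Estimator}
The main result is the following.

\begin{thm}\label{thm:main}
Fix $\eps\in(0,1)$ and $B>0$. There exists $C$ such that
\[
 \min\left\{\Theta_\rho(x,y),\ \frac{e^{-(\pi/2+\eps)\Lambda\rho}}{C\Lambda}\right\}
 \ \leq\ D_\Lambda(x,y)\ \leq\
 \Theta_\rho(x,y)+\frac{Ce^{-(\pi/2-\eps)\Lambda\rho}}{\Lambda}
\]
for all $x,y\in M$, all $\Lambda\geq C$ and all $0\leq\rho\leq B\log\Lambda/\Lambda$.
\end{thm}

\begin{cor}\label{cor:three}
Fix $x,y\in M$ and let $\Lambda\to\infty$.
\begin{enumerate}
\item If the pair is regular, then $D_\Lambda(x,y)=\rapid$.
\item If the pair is conjugate, then $c(\log\Lambda/\Lambda)^2\leq D_\Lambda(x,y)=o(1/\Lambda)$.
\item If the pair is multiple, then $c/\Lambda\leq D_\Lambda(x,y)\leq C/\Lambda$.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:exact}
If $\Theta_\rho(x,y)\sim a\rho^\beta$ as $\rho\to0$, with $a>0$ and $\beta>1$, then \eqref{eqn:exact} holds. When the metric is real analytic, every conjugate pair satisfies this hypothesis with a rational $\beta\in(1,2]$. For a smooth metric and a conjugate pair of order $m$ and coefficient $\mu$,
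\[
 D_\Lambda(x,y)\sim(m-1)\mu\left(\frac{\log\Lambda}{\pi m(m-1)\mu\Lambda}\right)^{m/(m-1)}.
\]
\end{cor}

\begin{eg}
Take an ellipsoid of revolution with equatorial radius $1$ and polar radius $h<1$. Two equatorial points at distance $\pi h$ form a conjugate pair of order $2$ \citep{bj}. By Clairaut's relation, a geodesic leaving the equator at a small angle $\theta$ returns to it after longitude $\pi h+k\theta^2+\bigO(\theta^4)$, where $k=\pi(1-h^2)/(4h)$. These arcs minimize, and their length grows with the longitude at rate $\cos\theta$. The proof of Corollary \ref{cor:exact} shows that $\Theta_\rho$ is asymptotically attained by extending along the equator. Hence $\Theta_\rho\sim\int_0^{2\rho}s/(2k)\,ds=\rho^2/k$, and
\[
 D_\Lambda(x,y)\sim\frac{16h}{\pi^3(1-h^2)}\left(\frac{\log\Lambda}{\Lambda}\right)^2.
\]
\end{eg}

We next consider all pairs at once. Define the absolute constant
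\[
 \kappa=\inf\left\{\int_\R|\mathrm{sgn}-g|\ :\ g:\R\to[-1,1]\text{ has type }1\right\}.
\]

\begin{thm}\label{thm:global}
For each fixed $1\leq p<\infty$,
\[
 \|D_\Lambda\|_{L^p(M\times M)}=\bigO(\Lambda^{-1-1/p}),\qquad\limsup_{\Lambda\to\infty}\Lambda\|D_\Lambda\|_\infty\leq\kappa.
\]
If two minimizing geodesics from $x$ to $y$ form a closed geodesic, then $\Lambda D_\Lambda(x,y)\to\kappa$. In particular, $\|D_\Lambda\|_\infty\sim\kappa/\Lambda$ whenever $M$ is a round sphere or is not simply connected.
\end{thm}

We now turn to estimation. Let $q+1=\dim E_\Lambda$ and $r+1=\dim E_{3\Lambda}$. Let $x_1,\ldots,x_n\in M$ have covering radius $\delta$. The input consists of numbers $\hat\lambda_i$ and vectors $\hat e_i\in\R^n$, for instance eigenpairs of a graph Laplacian, such that for some choice of eigenbasis
\[
 |\hat\lambda_i-\lambda_i|\leq\eta,\qquad|\hat e_i(l)-e_i(x_l)|\leq\eta\qquad(0\leq i\leq r,\ 1\leq l\leq n).
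\]
As in \citet{berry} and \citet{asta}, we recover gradients from products of eigenvectors. For $1\leq i,j\leq q$, let the numbers $\hat c_{ijk}=\hat c_{jik}$ minimize $\max_l|\hat e_i(l)\hat e_j(l)-\sum_{k=0}^r\hat c_{ijk}\hat e_k(l)|$. Let $\hat\Gamma_l$ be the positive semidefinite part of the $(q\times q)$-matrix with entries
\[
 \frac12\sum_{k=0}^r(\hat\lambda_i+\hat\lambda_j-\hat\lambda_k)\,\hat c_{ijk}\,\hat e_k(l).
\]
Define $\hat d(x_a,x_b)$ to be the value of the following convex program in $v\in\R^q$:
\begin{center}
\begin{tabular}{rl}
\textbf{maximize} & $\sum_{i=1}^qv_i(\hat e_i(b)-\hat e_i(a))$\\[2pt]
\textbf{subject to} & $v^{\top}\hat\Gamma_lv\leq1$ for $l=1,\ldots,n$.
\end{tabular}
\end{center}

\begin{prop}\label{prop:estimator}
There exists $\nu\geq2$, depending only on $d$, such that
\[
 \max_{a,b}|\hat d(x_a,x_b)-\dist_\Lambda(x_a,x_b)|\leq C(\Lambda^\nu\eta+\Lambda^2\delta^2)+\rapid
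\]
whenever $\Lambda$ is sufficiently large and $\Lambda^\nu\eta+\Lambda\delta$ is sufficiently small.
\end{prop}

\begin{cor}\label{cor:stochastic}
Let $b\geq0$, $\gamma>0$ and $\Lambda=n^\alpha$ with $0<\alpha<\gamma/(\nu+b+2)$. Suppose that $\delta^2\leq n^{-\gamma}$ and $\eta\leq\Lambda^bn^{-\gamma}$ with probability tending to $1$. Let $x,y$ be fixed points included in the sample. If the pair is regular, then
\[
 \hat d(x,y)-\dist(x,y)=\bigO_P\big(n^{-\gamma+(\nu+b)\alpha}\big).
\]
If it is a cut pair, then $(\dist(x,y)-\hat d(x,y))/D_\Lambda(x,y)\to1$ in probability.
\end{cor}

Thus at regular pairs a small power of $n$ eigenvectors recovers the distance almost as accurately as the eigenpairs are known. The bound on $\eta$ is a hypothesis on the input. Sup-norm bounds for graph Laplacians are given by \citet{dunson} and \citet{calder}, with constants that depend on the spectrum.

\section{Proofs}

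\subsection{One-dimensional bounds}
The constant $\pi/2$ comes from the next two lemmas. The first limits how fast a band-limited function can leave zero. It is proved by harmonic majorization on a slit plane, a classical method (cf.\ \citealp{eremenko}).

\begin{lem}\label{lem:propagation}
Fix $\eps\in(0,1)$ and $K>0$. There exists $c>0$ such that the following holds for all large $T$. If $H$ has type $1+\eps/10$, $|H|\leq K$ on $\R$, and $|H|\leq Ke^{-(\pi/2+\eps)T}$ on $[0,T^2-1]$, then $|H|\leq e^{-cT}$ on $[-T-2,0]$.
\end{lem}
\begin{proof}
Let $L=(\pi/2+\eps)T$, $a=e/(T^2-1)$ and
\[
 G(s)=K^{-1}H(s)\left(\frac{\sin as}{as}\right)^{\lceil L\rceil}.
\]
The last factor has type $\bigO(1/T)$, has modulus at most $e^{-L}$ for $s\geq T^2-1$, and tends to $1$ uniformly on $[-T-2,0]$. So it suffices to bound $G$, which has type $\tau=1+\eps/5$ and satisfies $|G|\leq1$ on $\R$ and $|G|\leq e^{-L}$ on $[0,\infty)$.

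Let $T_1=2L/(\pi\tau)\geq(1+\eps/4)T$. On the plane slit along $(-\infty,-T_1]$ and $[0,\infty)$ define, with the principal square root,
\[
 W(z)=\tau\int_{-T_1}^z\sqrt{\frac{\zeta+T_1}{-\zeta}}\,d\zeta.
\]
The integrand is purely imaginary on the slits. Hence $\Re W=0$ on the left slit and $\Re W=\tau\pi T_1/2=L$ on the right slit. At infinity the integrand is $\pm i(1+T_1/(2\zeta)+\bigO(\zeta^{-2}))$ for $\pm\Im\zeta>0$, so $\Re W+\tau|\Im z|$ is bounded. Therefore $\log|G|+\Re W$ is subharmonic, bounded above, and at most $0$ on the slits. By the Phragm\'en--Lindel\"of principle it is at most $0$ everywhere. Finally, $W\geq cT$ on $[-T-2,0]$.
\end{proof}

The second lemma shows that this speed is attained. The integral in its proof is a damped version of the integral representation of the Coulomb wave function, in which $\pi/2$ appears through the Gamow factor.

\begin{lem}\label{lem:kernel}
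Fix $\eps\in(0,1)$. There exist $\tau<1$ and $c>0$ such that for all large $T$ there is an integrable random variable $Y$, with a density of type $\tau$, satisfying
\[
 \Prob(Y<0)\leq e^{-cT},\qquad\E(Y-T+1)_+\leq e^{-(\pi/2-\eps)T}.
\]
\end{lem}
\begin{proof}
Let $\eps_1>0$ be small, and choose $a>0$ with $(\sin\eps_1)^{-2a}\leq e^{\eps_1}$. For large $L$, let
\[
 g(s)=\int_\R\exp\Big(\frac i2(s\tanh v+Lv)\Big)(\cosh v)^{-aL-6}\,dv.
\]
The substitution $\sigma=\tanh v$ shows that $g$ has type $1/2$ and, by Plancherel's theorem, that
\[
 \int|g|^2=4\pi\int_{-1}^1(1-\sigma^2)^{aL+4}\,d\sigma\geq cL^{-1/2}.
\]
Shift the contour to $\R+i\beta$, where $|\beta|<\pi/2$. Put $Q=|\cosh(v+i\beta)|^{-2}$. Then $Q\leq\cos^{-2}\beta$, $Q$ is integrable in $v$, and $\Im\tanh(v+i\beta)=Q\sin\beta\cos\beta$. Thus
\[
 |g(s)|\leq\int_\R\exp\Big(-\frac s2Q\sin\beta\cos\beta-\frac{L\beta}2\Big)Q^{aL/2+3}\,dv.
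\]
We use this twice, together with the bound $Q^2e^{-csQ}\leq C(1+s)^{-2}$ for $s\geq0$. The choice $\beta=\pi/2-\eps_1$ gives
\[
 |g(s)|^2\leq C(1+s)^{-4}e^{-(\pi/2-2\eps_1)L}\qquad(s\geq0).
\]
Next take $\beta=-b$ with $b>0$, and $s=-(1+\eps_1)L-s'$ with $s'\geq0$. The coefficient of $L/2$ in the logarithm of the integrand is
\[
 b-(1+\eps_1)Q\sin b\cos b+a\log Q.
\]
If $Q\leq(1+\eps_1/2)^{-1}$, this is at most $b-a\log(1+\eps_1/2)$. Otherwise it is at most $b-\frac{1+\eps_1}{1+\eps_1/2}b+\bigO(b^2)$. For a small fixed $b$ both bounds are negative, so $|g(s)|^2\leq C(1+s')^{-4}e^{-cL}$.

Let $Z$ have density proportional to $|g|^2$. Put $\tau=1-\eps_1$ and $Y=(Z+(1+\eps_1)L)/\tau$, with $L$ chosen so that $(1+\eps_1)L/\tau=T-1$. The two tail bounds give the result if $\eps_1$ is small enough.
\end{proof}

\subsection{Calibrations}
The obvious maximizer $\dist(x,\cdot)$ in Connes' Distance Formula is singular along the whole cut locus of $x$. We replace it by a maximizer that is singular at two points only. The statement is in the spirit of smooth subsolutions in weak KAM theory \citep{bernard}. We need uniformity in the pair, and give a direct construction.

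\begin{lem}\label{lem:calibration}
There exists $\sigma>0$ such that for all $x,y$ with $\ell=\dist(x,y)\geq\ell_0$ there is a $1$-Lipschitz function $F$ with
\[
 F=\dist(x,\cdot)\ \text{ on }B(x,\sigma),\qquad F=\ell-\dist(y,\cdot)\ \text{ on }B(y,\sigma).
\]
These two balls are disjoint. Outside balls of any fixed radius about $x$ and $y$, the function $F$ is smooth, with each derivative bounded uniformly in $x,y$.
\end{lem}
\begin{proof}
Let $a=\dist(x,\cdot)$, $b=\ell-\dist(y,\cdot)$, $m=(a+b)/2$ and $p=(a-b)/2\geq0$. Consider the triples $(x,y,z)$ such that $\dist(z,y)\geq\ell_0/4$ and $(x,z)$ is a cut pair. They form a compact set on which $p(z)>0$. Choose $\sigma\leq\ell_0/100$ such that $p(z)>6\sigma$ on this set. By compactness again, $a$ has uniformly bounded derivatives away from $x$ on $\{p\leq6\sigma,\ m\leq3\ell/4\}$. Symmetrically, so does $b$ away from $y$ on $\{p\leq6\sigma,\ m\geq\ell/4\}$.

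Smooth $1$-Lipschitz functions are uniformly dense among $1$-Lipschitz functions \citep{greenewu}. By the Arzel\`a--Ascoli theorem, we can pick such a function $\tilde m$ with $|\tilde m-m|\leq\sigma$ from a finite list that does not depend on $x,y$. Fix a smooth $\vartheta$ with $0\leq\vartheta'\leq1$, equal to the identity on $(-\infty,3\sigma]$ and constant on $[4\sigma,\infty)$. Put
\[
 a_1=\tilde m+\vartheta(a-\tilde m),\qquad b_1=\tilde m-\vartheta(\tilde m-b).
\]
These functions are $1$-Lipschitz, since their gradients are convex combinations of vectors of length at most $1$. They equal $a$ and $b$ where $p\leq2\sigma$, and differ from $\tilde m$ by constants where $p\geq5\sigma$. Where $p>2\sigma$, both arguments of $\vartheta$ are positive. It follows that $m_1=(a_1+b_1)/2$ and $p_1=(a_1-b_1)/2$ satisfy $0\leq p_1\leq4\sigma$ and $|m_1-m|\leq2\sigma$.

Fix a smooth $k$ with $-10\leq k'\leq0$, equal to $1$ on $(-\infty,1/3]$ and to $-1$ on $[2/3,\infty)$. Define
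\[
 F=m_1+k(m_1/\ell)\,p_1.
\]
For real $s,t$ and vectors $X,X'$ of length at most $1$,
\begin{equation}\label{eqn:max}
 \Big|s\,\frac{X+X'}2+t\,\frac{X-X'}2\Big|\leq\frac{|s+t|+|s-t|}2=\max(|s|,|t|).
\end{equation}
Hence $|\nabla F|\leq\max(|1+k'p_1/\ell|,|k|)\leq1$. Moreover, $F=a_1$ where $m\leq\ell/4$ and $F=b_1$ where $m\geq3\ell/4$. This gives the values on the two balls. It also shows that $F$ depends on $a$ and $b$ only where their derivatives were bounded above.
\end{proof}

\subsection{Caps}
It remains to round off the two conical singularities of $F$. Given $\eps_2\in(0,1/10]$, fix $r_0\leq\sigma$ so small that on balls of radius $10r_0$, Lemma \ref{lem:harmonics} applies with parameter $\eps_2$ and distance functions are convex along geodesics. A \emph{cap} at $x'\in M$ is a function $u$ on $\R^d$ of type $(1-\eps_2)\Lambda$, with $|u(z)|\leq C(1+|z|)$, such that
\[
 |\nabla u|\leq1\quad\text{and}\quad0\leq u-\dist(x',\cdot)\leq\Lambda^{-1/2}\quad\text{on }B(x',r_0).
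\]
Here $u$ is read in normal coordinates centered within $1/\Lambda$ of $x'$, and the gradient is Riemannian.

\begin{lem}\label{lem:gluing}
Let $u,u'$ be caps at $x',y'$, where $\dist(x',y')\geq\ell_0$. For $x\in B(x',r_0/2)$ and $y\in B(y',r_0/2)$,
\[
 \dist_\Lambda(x,y)\geq\dist(x',y')-u(x)-u'(y)-\rapid,
\]
uniformly in the points. Also $D_\Lambda(x,y)=\rapid$ uniformly over pairs with $\dist(x,y)\leq\ell_0$.
\end{lem}
\begin{proof}
Take $F$ from Lemma \ref{lem:calibration} for the pair $x',y'$. Fix a smooth non-decreasing $\omega$, equal to $0$ on $[0,r_0/2]$ and to $1$ on $[3r_0/4,\infty)$, with $\omega'\leq C_N\omega^{1-1/N}$ for every $N$. The usual cutoff built from $e^{-1/s}$ has this property. With $a=\dist(x',\cdot)$ and $a'=\dist(y',\cdot)$, put
\[
 f=F+(1-\omega(a))(u-a)-(1-\omega(a'))(u'-a').
\]
Then $f(y)-f(x)=\dist(x',y')-u(x)-u'(y)$. On $B(x',r_0)$ we have $\nabla f=(1-\omega)\nabla u+(\omega-(u-a)\omega')\nabla a$. Because $u\geq a$,
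\[
 |\nabla f|\leq1+(\Lambda^{-1/2}\omega'-\omega)_+\leq1+(C_N\Lambda^{-1/2})^N.
\]
The same holds near $y'$, so $\|\nabla f\|_\infty\leq1+\rapid$. Now $f$ is the sum of $(1-\omega(a))u$, of $-(1-\omega(a'))u'$, and of a function with uniformly bounded derivatives. By Lemma \ref{lem:harmonics}, it lies within $\rapid$ of $E_\Lambda$ in $C^1$. Dividing the approximant by $1+\rapid$ proves the first claim.

If $\dist(x,y)\leq\ell_0$, extend the geodesic by $\ell_0$ beyond $x$ to a point $x'$. Fix a smooth $1$-Lipschitz $\psi$ that has slope $1$ on $[\ell_0,2\ell_0]$ and is constant near $0$ and beyond $3\ell_0$. Then $\psi(\dist(x',\cdot))$ attains the supremum in Connes' Distance Formula and has uniformly bounded derivatives. Approximate it as before.
\end{proof}

The next lemma constructs a cap that nearly touches the cone at a prescribed point $x$. The one-sided profile of Lemma \ref{lem:kernel} cannot be used radially, because a radial profile has to be even. We insert it into d'Alembert's formula instead.

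\begin{lem}\label{lem:cap}
Fix $\eps\in(0,1)$ and $B>0$. For a suitable $\eps_2$ and all large $\Lambda$ the following holds. If $T=\Lambda\,\dist(x,x')\leq B\log\Lambda$, then there is a cap $u$ at $x'$ with
\[
 \Lambda u(x)\leq T+Ce^{-(\pi/2-\eps)T}.
\]
\end{lem}
\begin{proof}
We work in wavelength units. Take $\tau,c$ from Lemma \ref{lem:kernel}, and choose $\eps_2$ with $\tau(1+\eps_2)<1-2\eps_2$.

Let $Y_0$ have density proportional to $s^{-4}\sin^4(s/8)$. In normal coordinates put $u_2(z)=\E\big||z|-Y_0\big|$. This function has type $1/2$, and
\begin{equation}\label{eqn:slack}
 |z|\leq u_2\leq|z|+C,\qquad|\nabla u_2|=\Prob(|Y_0|\leq|z|)\leq1-c_0(1+|z|)^{-3}
\end{equation}
for some $c_0\in(0,1]$. Centered at $x'$, it proves the lemma for bounded $T$. So assume that $T$ is large, and take $Y$ from Lemma \ref{lem:kernel}.

\emph{Step 1: a Lipschitz model.}
Let $\gamma$ be the unit-speed minimizing geodesic with $\gamma(-1)=x'$ and $\gamma(T-1)=x$, extended backwards. Use normal coordinates $z$ at $\gamma(0)$ and write $\varrho=|z|$. Let $R=e^{c_1T}$, where $c_1=\min(c,1/(2B))$. Then $R\leq\Lambda^{1/2}$ and $R\,\Prob(Y<0)\leq1$. Fix a smooth convex $\phi$ on $[0,\infty)$ that is constant near $0$ and equals the identity on $[1/2,\infty)$. Put
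\[
 t=R\,\phi\big(\dist(\gamma(-R),\cdot)/R\big)-R.
\]
Then $|\nabla t|\leq1$, $|t|\leq\varrho$ and $t(x)=\varrho(x)=T-1$. For fixed $z$, the function $s\mapsto\varrho+s-\dist(\gamma(-s),z)$ is concave and vanishes at $0$. Comparing $s=R$ with $s=1$ gives
\begin{equation}\label{eqn:concave}
 \varrho-t\leq\varrho+R-\dist(\gamma(-R),\cdot)\leq R\,\big(\varrho+1-\dist(x',\cdot)\big).
\end{equation}
Let $A(s)=\E|s-Y|$, which has type $\tau$ and satisfies $|A'|\leq1$. Define
\[
 \Phi(\varrho,t)=A\Big(\frac{t+\varrho}2\Big)+A\Big(\frac{t-\varrho}2\Big)+1-2\E(-Y)_+,\qquad u_0(z)=\Phi(|z|,t(z)).
\]
The function $u_0$ is smooth because $\Phi$ is even in $\varrho$, and $|\nabla u_0|\leq1$ by \eqref{eqn:max}. Expanding the absolute values,
\[
 u_0=1+\varrho+2\E\Big(Y-\frac{\varrho+t}2\Big)_+-2\E\min\Big((-Y)_+,\frac{\varrho-t}2\Big).
\]
The subtracted term lies between $0$ and $(\varrho-t)\Prob(Y<0)$. So \eqref{eqn:concave} and Lemma \ref{lem:kernel} give
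\begin{equation}\label{eqn:model}
 0\leq u_0-\dist(x',\cdot)\leq CT,\qquad u_0(x)\leq T+2e^{-(\pi/2-\eps)T}.
\end{equation}

\emph{Step 2: removing high frequencies.}
Derivatives of order $j$ of a distance function are $\bigO(\dist^{1-j})$ near its base point. Hence
\[
 |\partial^\alpha t(z)|\leq C_\alpha(R+|z|)^{1-|\alpha|}.
\]
Extend $t$ to $\R^d$ by multiplying it by a smooth cutoff that passes from $1$ to $0$ between the radii $3r_0\Lambda$ and $4r_0\Lambda$. This preserves the bounds, and it extends $u_0$ as well. Let $S$ be a real Schwartz function of type $1-\eps_2$ whose Fourier transform is $1$ on $\{|\xi|\leq1-2\eps_2\}$. Put $u_1=S*u_0$. We claim that for every $N\geq1$,
\begin{equation}\label{eqn:smoothing}
 |u_1-u_0|+|\nabla(u_1-u_0)|\leq C_N(R+|z|)^{-N}\qquad(|z|\leq2r_0\Lambda).
\end{equation}

Fix $z_0$ in this ball and let $R_0=R+|z_0|$. Let $t_0$ and $t_0+P$ be the Taylor polynomials of $t$ at $z_0$ of degrees $1$ and $N$. Define
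\[
 U(z)=\sum_{j<N}\frac{P(z)^j}{j!}\,(\partial_t^j\Phi)(|z|,t_0(z)).
\]
The Euclidean gradient of $t_0$ has length at most $1+\eps_2$, and multiplication by a polynomial preserves type. By \eqref{eqn:type}, $U$ has type less than $1-2\eps_2$, so $S*U=U$. Bernstein's inequality gives $|\partial_t^j\Phi|\leq1$ for $j\geq1$. Therefore
\[
 |u_0-U|\leq|t-t_0-P|+|P|^N\leq C_NR_0^{-N}|z-z_0|^2(1+|z-z_0|)^{N'}
\]
on all of $\R^d$, where $N'$ depends only on $N$. Indeed, for $|z-z_0|\leq R_0/2$ we have $|P|\leq C|z-z_0|^2/R_0$ and $|t-t_0-P|\leq C|z-z_0|^{N+1}R_0^{-N}$. For larger $|z-z_0|$, a polynomial bound in $|z-z_0|$ suffices. Now $u_1-u_0=S*(u_0-U)-(u_0-U)$. Evaluating this function and its gradient at $z_0$ proves \eqref{eqn:smoothing}.

\emph{Step 3: restoring the gradient bound.}
Let $\theta=e^{-2T}$ and choose $N$ with $c_1(N-3)\geq3$. For large $T$, the right side of \eqref{eqn:smoothing} is at most $c_0\theta(1+|z|)^{-3}$. Put
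\[
 u=(1-\theta)u_1+\theta u_2+2\theta.
\]
This function has type $1-\eps_2$ and linear growth. By \eqref{eqn:slack}, $|\nabla u|\leq1$ on the ball. By \eqref{eqn:slack} and \eqref{eqn:model}, $0\leq u-\dist(x',\cdot)\leq CT$ there, and $u(x)\leq T+Ce^{-(\pi/2-\eps)T}$. In the original units, $u$ is the required cap.
\end{proof}

\subsection{Supporting cones}
Conversely, a band-limited function that is nearly extremal along a ray from $x$ lies, on a sphere about $x$, below a cone whose vertex is well behind $x$. It is essential that the conclusion has no error term.

\begin{lem}\label{lem:cone}
Fix $\eps\in(0,1)$ and $B>0$. There exists $T_0$ such that the following holds in wavelength units, for large $\Lambda$ and $T_0\leq T\leq B\log\Lambda$. Let $f\in E_\Lambda$ satisfy $\|\nabla f\|_\infty\leq1$ and $f(x)=0$. Let $\mathcal{S}$ be the sphere of radius $T^2$ about $x$, and suppose that
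\[
 \max_{\mathcal S}f\geq T^2-e^{-(\pi/2+\eps)T}.
\]
Then there is a point $x'$ with $\dist(x,x')=T$ such that $f\leq\dist(x',\cdot)-T$ on $\mathcal S$.
\end{lem}
\begin{proof}
For unit vectors $v\in T_xM$ write $z_v=\exp_x(T^2v)$. Let $v_0$ maximize $f(z_v)$, and let $\gamma(s)=\exp_x(sv_0)$. The function $s-f(\gamma(s))$ is non-decreasing, and it increases by at most $e^{-(\pi/2+\eps)T}$ on $[0,T^2]$.

By Lemma \ref{lem:harmonics}, in normal coordinates near $x$ the function $f$ is within $\rapid$ of a function $u$ of type $1+\eps/10$ whose gradient is bounded by a constant on $\R^d$. Since $T\leq B\log\Lambda$, this error is smaller than $e^{-3T}$. So Lemma \ref{lem:propagation} applies to $H(s)=1+u(sv_0)-u((s+1)v_0)$. Summing over unit steps gives
\begin{equation}\label{eqn:behind}
 f(\gamma(-T-1))\leq-T-1+e^{-cT}.
\end{equation}

Consider the function
\[
 Z(v)=\big[\dist(\gamma(-T-1),z_v)-T-1-T^2\big]+\big[f(z_{v_0})-f(z_v)\big].
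\]
Both brackets vanish at $v_0$, where the first has a maximum and the second a minimum. So $Z$ and its derivative vanish at $v_0$. By \eqref{eqn:behind}, the Lipschitz bound and the hypothesis, $Z\geq-2e^{-cT}$ everywhere. By \eqref{eqn:bernstein}, the third derivative of $Z$ along great circles is $\bigO(T^6)$. Taylor's formula at angle $T^{-7}$ then shows that the Hessian of $Z$ at $v_0$ is at least $-C/T$. We obtain
\[
 Z(v)\geq-CT^{-1}|v-v_0|^2
\]
for all $v$: at angles below $T^{-7}$ by Taylor's formula, and at larger angles from $Z\geq-2e^{-cT}$.

We remove this last error by moving the vertex forward one unit. For $s\in[T,T+1]$, let $U_s(v)$ be the unit vector at $\gamma(-s)$ pointing to $z_v$, parallel transported to $x$. After division of lengths by $T^2$, the metric on a ball of radius $2$ about $x$ is smoothly close to the Euclidean one, and $\gamma(-s)$ is close to $x$. Hence $U_s$ is $C^1$-close to the identity of the sphere. It fixes $v_0$, so $|U_s(v)-v_0|\geq|v-v_0|/2$. The first variation formula gives
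\[
 \frac{d}{ds}\big(s-\dist(\gamma(-s),z_v)\big)=\tfrac12|U_s(v)-v_0|^2\geq\tfrac18|v-v_0|^2.
\]
With $x'=\gamma(-T)$ and $T$ large, we conclude that
\[
 \dist(x',z_v)-T-f(z_v)\geq Z(v)+\big(T^2-f(z_{v_0})\big)+\tfrac18|v-v_0|^2\geq0.\qedhere
\]
\end{proof}

\subsection{Extension defects}

\begin{lem}\label{lem:defect}
Fix $x\neq y$ and a midpoint $z_0$ of a minimizing geodesic. For small $\rho$ and all $z_1,z_2\in\Sigma$,
\begin{align*}
 \Theta_\rho(x,y)&\geq(1-C\rho)\frac\rho8|V(z_1)-V(z_2)|^2-\frac{\ex(z_1)+\ex(z_2)}2,\\
 \Theta_\rho(x,y)&\leq\max_{z\in\Sigma}\Big((1+C\rho)\frac\rho2|V(z)-V(z_0)|^2-\ex(z)\Big).
\end{align*}
\end{lem}
\begin{proof}
For $z\in\Sigma$, a unit vector $v\in T_xM$ and small $s\geq0$, we have
\begin{equation}\label{eqn:variation}
 \dist(x,z)+s-\dist(\exp_x(-sv),z)=(1+\bigO(s))\frac s2|v-v(z)|^2.
\end{equation}
Indeed, the left side is smooth and vanishes at $s=0$, where its $s$-derivative is $|v-v(z)|^2/2$. It is non-negative and vanishes at $v=v(z)$ for all small $s$, so its second $s$-derivative is $\bigO(|v-v(z)|^2)$. The same formula holds at $y$.

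Let $x'=\exp_x(-\rho_1v)$ and $y'=\exp_y(-\rho_2w)$ attain the maximum in the definition of $\Theta_\rho$. The triangle inequality through $z\in\Sigma$ gives
\[
 \Theta_\rho\geq2\rho-\rho_1-\rho_2+\frac{1-C\rho}2\big(\rho_1|v-v(z)|^2+\rho_2|w-w(z)|^2\big)-\ex(z).
\]
Average over $z=z_1,z_2$. The mean of $|v-v(z_i)|^2$ is at least $|v(z_1)-v(z_2)|^2/4$, a number not exceeding $1$, and similarly for $w$. The resulting bound decreases in $\rho_1$ and $\rho_2$. Replacing both by $\rho$ gives the first inequality.

For the second, extend the geodesic through $z_0$ by $\rho$ at both ends, to points $x',y'$. A minimizing geodesic from $x'$ to $y'$ contains a point $z$ with $\dist(x,z)=\dist(x,y)/2$. It satisfies $\ex(z)\leq4\rho$, so $z\in\Sigma$. Apply \eqref{eqn:variation} to both terms of $\dist(x',y')=\dist(x',z)+\dist(z,y')$.
\end{proof}

\subsection{Loss}

\begin{proof}[Proof of Theorem \ref{thm:main}]
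Put $T=\Lambda\rho$. Since $T\leq B\log\Lambda$, errors of size $\rapid$ are absorbed by the last term of the upper bound. If $\dist(x,y)\leq\ell_0$, then $\Theta_\rho=0$ and Lemma \ref{lem:gluing} gives the result. So assume $\dist(x,y)>\ell_0$.

For the upper bound, let $x',y'$ attain the maximum defining $\Theta_\rho$. Let $T'=\Lambda\,\dist(x,x')\leq T$. Lemma \ref{lem:cap} gives a cap at $x'$ with
\[
 \Lambda u(x)\leq T'+Ce^{-(\pi/2-\eps)T'}\leq T+C'e^{-(\pi/2-\eps)T}.
\]
The second inequality is trivial if $T-T'\geq C$, and otherwise holds with $C'=Ce^{2C}$. Do the same at $y'$ and apply Lemma \ref{lem:gluing}.

For the lower bound, it suffices to show for $T\geq T_0$ that
\[
 \Lambda D_\Lambda(x,y)\leq e^{-(\pi/2+\eps)T}\quad\text{implies}\quad\Theta_\rho(x,y)\leq D_\Lambda(x,y).
\]
Smaller $T$ are then covered by the monotonicity of $\Theta_\rho$, on taking $C\geq e^{(\pi/2+\eps)T_0}$. Let $f$ attain $\dist_\Lambda(x,y)$, and pass to wavelength units. On every subarc of a minimizing geodesic from $x$ to $y$, the increment of $f$ falls short of the length by at most $e^{-(\pi/2+\eps)T}$. So Lemma \ref{lem:cone} applies to $f-f(x)$ at $x$ and to $f(y)-f$ at $y$, and gives points $x',y'$. A minimizing geodesic from $x'$ to $y'$ meets the sphere about $x$ at a point $z$, and later meets the sphere about $y$ at a point $z'$. Hence
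\begin{align*}
 \dist(x',y')&=\dist(x',z)+\dist(z,z')+\dist(z',y')\\
 &\geq\big(f(z)-f(x)+T\big)+\big(f(z')-f(z)\big)+\big(f(y)-f(z')+T\big)\\
 &=f(y)-f(x)+2T.
\end{align*}
In the original units, this gives $\Theta_\rho\leq D_\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
We may assume $x\neq y$. We combine Lemma \ref{lem:defect} with Theorem \ref{thm:main} for $\eps=1/10$.

For a regular pair, $\ex(z)\geq c|V(z)-V(z_0)|^2$ on $\Sigma$. So $\Theta_\rho=0$ for small $\rho$. Take $\rho=B\log\Lambda/\Lambda$ with $B$ arbitrarily large.

For a multiple pair, two distinct midpoints give $\Theta_\rho\geq c\rho$. Take $\rho=1/\Lambda$ in the lower bound and $\rho=0$ in the upper bound.

For a conjugate pair, $z_0$ is the only zero of $\ex$ on $\Sigma$, so $\Theta_\rho=o(\rho)$. Taking $\rho=T/\Lambda$ with $T$ fixed but arbitrarily large gives $D_\Lambda=o(1/\Lambda)$. Now let $z(s)$ be a curve in $\Sigma$ through $z_0$ whose velocity is a non-zero null vector of the Hessian. Since $\ex\geq0$, the cubic term also vanishes, and $\ex(z(s))=\bigO(s^4)$. The points $z(\pm s)$ give $\Theta_\rho\geq c\rho s^2-Cs^4$, and hence $\Theta_\rho\geq c\rho^2$. Take $\rho=\log\Lambda/(2\Lambda)$. The second term in the minimum is then at least $c\Lambda^{-1.9}$, and the lower bound follows.
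\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Let $b_*=2(\beta-1)/\pi$ and $\rho=b\log\Lambda/\Lambda$. The exponential terms in Theorem \ref{thm:main} have order $\Lambda^{-1-(\pi/2\pm\eps)b}$. If $b>b_*$ and $\eps$ is small, the one in the upper bound is $o(\Theta_\rho)$. If $b<b_*$ and $\eps$ is small, the one in the lower bound eventually exceeds $\Theta_\rho$. Letting $b\to b_*$ from both sides proves \eqref{eqn:exact}.

For an analytic metric, $\dist$ is subanalytic \citep{tamm}, and therefore so is $\rho\mapsto\Theta_\rho(x,y)$. This function thus has a Puiseux expansion at $0$. Its leading exponent lies in $(1,2]$ because $c\rho^2\leq\Theta_\rho=o(\rho)$.

Suppose the pair has order $m$ and coefficient $\mu$. For each $\eps>0$ we have $|V(z)-V(z_0)|^2\leq(1+\eps)s^2+C_\eps|u|^2$ near $z_0$. Use this in the upper bound of Lemma \ref{lem:defect}, and use the points $(\pm s,0)$ in the lower bound. The result is
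\[
 \Theta_\rho\sim\max_s\Big(\frac{\rho s^2}2-\mu s^{2m}\Big)=(m-1)\mu\Big(\frac{\rho}{2m\mu}\Big)^{m/(m-1)}.
\]
Now apply \eqref{eqn:exact} with $\beta=m/(m-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Let $t_*(\xi)$ be the cut time of a unit tangent vector $\xi$, and let $\varphi_s$ be the geodesic flow. Parametrize pairs of points by $(\xi,t)$ with $0\leq t\leq t_*(\xi)$. This parametrization has bounded Jacobian. We have $\Theta_\rho=0$ whenever $t\leq t_*(\varphi_{-\rho}\xi)-2\rho$, and for small $\rho$ this threshold lies in $[0,t_*(\xi)]$. The flow preserves Liouville measure, so the remaining interval of values of $t$ has mean length $2\rho$. Hence $\{\Theta_\rho>0\}$ has volume $\bigO(\rho)$. By Theorem \ref{thm:main}, $D_\Lambda\leq Ce^{-j}/\Lambda$ on $\{\Theta_{j/\Lambda}=0\}$ for integers $0\leq j\leq2\log\Lambda$. Therefore
\[
 \int_{M\times M}D_\Lambda^p\leq C\sum_{j\geq0}\frac{j+1}{\Lambda}\cdot\frac{e^{-pj}}{\Lambda^p}+C\Lambda^{-3p}=\bigO(\Lambda^{-p-1}).
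\]

Next let $g$ compete in the definition of $\kappa$, with $I=\int|\mathrm{sgn}-g|<\infty$. Passing to the odd part of $g$ does not increase $I$, so assume that $g$ is odd. Put $g_1(s)=g((1-\eps_2)s)$ and $A(s)=\int_0^sg_1+\int_0^\infty(1-g_1)$. Then $A$ is even, and $0\leq A(s)-|s|\leq A(0)=I/(2-2\eps_2)$. So $A(\Lambda|z|)/\Lambda$ is a cap at the center of any normal chart. Lemma \ref{lem:gluing} with $x'=x$ and $y'=y$ gives $\limsup\Lambda\|D_\Lambda\|_\infty\leq I/(1-\eps_2)$. Let $I\to\kappa$ and $\eps_2\to0$.

Suppose $\gamma$ is a closed geodesic of length $2\ell$, with $\gamma(0)=x$, $\gamma(\ell)=y$ and $\ell=\dist(x,y)$. If $f$ attains $\dist_\Lambda(x,y)$, then
\[
 2D_\Lambda(x,y)=\int_{-\ell}^{\ell}|\mathrm{sgn}(s)-(f\circ\gamma)'(s)|\,ds.
\]
By \eqref{eqn:bernstein}, the functions $(f\circ\gamma)'(s/\Lambda)$ and $-(f\circ\gamma)'(\ell+s/\Lambda)$ converge locally uniformly along subsequences. By Lemma \ref{lem:harmonics}, the limits have type $1+\eps$ for every $\eps>0$, so they compete in the definition of $\kappa$. Fatou's lemma gives $\liminf2\Lambda D_\Lambda(x,y)\geq2\kappa$. Corollary \ref{cor:three} now also shows that $0<\kappa<\infty$.

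On a round sphere, take $\gamma$ to be a great circle. If $M$ is not simply connected, take a shortest non-contractible loop. Both of its halves minimize, since a shortcut would split it into two shorter loops, one of them non-contractible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:estimator}]
Call a quantity \emph{negligible} if it is at most $C\Lambda^\nu\eta+\rapid$ for some $\nu$ depending only on $d$. The numbers $r$, $\lambda_r$ and $\max_{i\leq r}\|e_i\|_\infty$ are bounded by fixed powers of $\Lambda$.

For $g=\sum_kc_ke_k\in E_{3\Lambda}$ and $\Lambda\delta$ small, \eqref{eqn:bernstein} gives $|c|\leq C\|g\|_\infty\leq2C\max_l|g(x_l)|$. Since $\eta\sqrt{r+1}$ is small, also
\begin{equation}\label{eqn:stable}
 |c|\leq C\max_l\Big|\sum_kc_k\hat e_k(l)\Big|.
\end{equation}
By Lemma \ref{lem:products}, the triple products $c_{ijk}=\int_Me_ie_je_k$ leave a negligible residual in the problem defining $\hat c_{ijk}$. So the minimizer does too, and \eqref{eqn:stable} shows that $\hat c_{ijk}-c_{ijk}$ is negligible. Let $\Gamma_l$ be the Gram matrix of $\nabla e_1(x_l),\ldots,\nabla e_q(x_l)$. The product rule for $\Delta$ and Lemma \ref{lem:products} give
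\[
 (\Gamma_l)_{ij}=\frac12\sum_{k=0}^r(\lambda_i+\lambda_j-\lambda_k)c_{ijk}e_k(x_l)+\rapid.
\]
Taking positive semidefinite parts is a contraction in the Frobenius norm, so $\hat\Gamma_l-\Gamma_l$ is negligible.

Let $f=\sum_{i=1}^qv_ie_i$. The Poincar\'e inequality gives $|v|\leq C\|\nabla f\|_\infty$. Expanding $|\nabla f|^2$ about its maximum and using \eqref{eqn:bernstein},
\[
 (1-C\Lambda^2\delta^2)\|\nabla f\|_\infty^2\leq\max_lv^\top\Gamma_lv\leq\|\nabla f\|_\infty^2.
\]
Thus $\max_lv^\top\hat\Gamma_lv$ equals $\|\nabla f\|_\infty^2$ up to a relative error of the size claimed. The objective differs from $f(x_b)-f(x_a)$ by at most $2\eta\sqrt q\,|v|$. The result follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stochastic}]
With probability tending to $1$, Proposition \ref{prop:estimator} bounds $|\hat d-\dist_\Lambda|$ by $C\Lambda^{\nu+b}n^{-\gamma}$, which is $o(\Lambda^{-2})$. By Corollary \ref{cor:three}, this bound dominates $D_\Lambda$ at a regular pair and is $o(D_\Lambda)$ at a cut pair.
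\end{proof}

\appendix
\section{Harmonics}
The facts in this appendix are standard in semiclassical analysis, and we include short proofs. We use that $\dim E_\Lambda=\bigO(\Lambda^d)$ and that each $C^j$ norm of $e_i$ grows polynomially in $\lambda_i$. Let $\Pi_\Lambda$ be the orthogonal projection onto $E_\Lambda$. For $F$ in a bounded subset of $C^\infty(M)$, repeated application of $\Delta$ shows that $F-\Pi_\Lambda F=\rapid$ in each $C^j$.

\begin{lem}\label{lem:harmonics}
Fix $\eps\in(0,1)$. Consider a normal coordinate ball, of fixed radius so small that the Riemannian and Euclidean norms agree within a factor $1+\eps/2$. Let $\chi$ range over a bounded set of smooth functions supported in the ball. The following hold in each $C^j$ norm, uniformly in $\chi$ and in the center of the ball.
\begin{enumerate}
\item If $u$ has type $(1-\eps)\Lambda$ and $|u(z)|\leq C(1+|z|)$, then $\chi u-\Pi_\Lambda(\chi u)=\rapid$.
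\item If $f\in E_\Lambda$ and $\|f\|_\infty\leq C$, then $\chi f-u=\rapid$ on $\R^d$ for some $u$ of type $(1+\eps)\Lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that one of $\sqrt{\lambda_i}$ and $|\xi|$ is at least $1+\eps$ times the other, and that $s=\sqrt{\lambda_i}+|\xi|\geq1$. Let $P(z)=|\xi|_z^2-\lambda_i$, where $|\cdot|_z$ is the Riemannian norm on covectors. Then $|P|\geq cs^2$, and all $z$-derivatives of $P$ are $\bigO(s^2)$. Hence
\[
 (-\Delta-\lambda_i)\big(P^{-1}\chi e^{i\xi\cdot z}\big)=(\chi-s^{-1}\chi_1)e^{i\xi\cdot z},
\]
where $\chi_1$ again ranges over a bounded set. The left side is orthogonal to $e_i$. By iteration,
\begin{equation}\label{eqn:phase}
 \int_M\chi e^{i\xi\cdot z}e_i=\bigO(s^{-N})\quad\text{for every }N.
\end{equation}
The same holds with Lebesgue measure, since the volume density can be absorbed into $\chi$.

For the second claim, \eqref{eqn:phase} shows that the Fourier transform of $\chi f$ is $\bigO(|\xi|^{-N})$ for $|\xi|\geq(1+\eps)\Lambda$. Discard that part. For the first, fix a Schwartz function $S_0$ of finite type with no zeros on the closed ball, and write $\chi u=(\chi/S_0)(S_0u)$. The Fourier transform of $S_0u$ is bounded, and for large $\Lambda$ it is supported in $\{|\xi|\leq\Lambda/(1+\eps)\}$. By \eqref{eqn:phase}, $\int_M\chi ue_i=\bigO(\lambda_i^{-N})$ whenever $\lambda_i>\Lambda^2$. Sum over these $i$.
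\end{proof}

The second claim and the Euclidean Bernstein inequality give, for $f\in E_\Lambda$ and $j\geq1$,
\begin{equation}\label{eqn:bernstein}
 \|\nabla f\|_\infty\leq C\Lambda\|f\|_\infty,\qquad\|\nabla^jf\|_\infty\leq C_j\Lambda^{j-1}\|\nabla f\|_\infty.
\end{equation}
For the latter, first subtract a constant so that $\|f\|_\infty\leq C\|\nabla f\|_\infty$. Finally we record a weak form of the decay of triple products (cf.\ \citealp{wyman}).

\begin{lem}\label{lem:products}
Uniformly over $e_i,e_j\in E_\Lambda$, we have $e_ie_j-\Pi_{3\Lambda}(e_ie_j)=\rapid$ in $C^2$.
\end{lem}
\begin{proof}
Using a partition of unity, write $e_ie_j$ as a finite sum of terms $\chi\cdot(\chi'e_i)(\chi'e_j)$ supported in small charts. Take $\eps=1/10$ in Lemma \ref{lem:harmonics}. By its second claim, $(\chi'e_i)(\chi'e_j)$ is within $\rapid$ of a function of type $2.2\Lambda$ that is bounded by a power of $\Lambda$. Apply the first claim at frequency $3\Lambda$.
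\end{proof}

\end{document}
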